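\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{cond}{Condition}
\renewcommand{\theassump}{A\arabic{assump}}
\renewcommand{\thecond}{C\arabic{cond}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ls}{\lesssim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Exact Dimension Selection by the Spike-and-Slab Posterior in Generalized Linear Network Eigenmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered spike-and-slab priors let a latent space model learn its own dimension from a network. For generalized linear network eigenmodels, Loyal and Chen showed that the posterior dimension is at most a constant multiple of the true one when the latent eigenvalues stay bounded, and they left selection consistency open. We prove that their prior, restricted to bounded linear predictors, selects the exact dimension when the eigenvalues are of order $n$, the number of nodes. The result holds for their hyperparameters and allows covariates, non-canonical links, and eigenvalues that are tied or of mixed sign. More generally, if the prior charges $e^{-L}$ per dimension, the posterior keeps the eigenvalues well above $n/\sqrt L$ and discards a remainder whose norm is well below $\sqrt L$. Some such separation is necessary: with one eigenvalue of intermediate size, the posterior dimension exceeds any given constant with non-vanishing probability. Under the original assumptions, we also replace the multiple of the true dimension by an explicit constant.
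\end{abstract}

\noindent{\it Keywords:} Bayes Factor; Latent Space Model; Low-Rank Matrix; Model Selection Consistency.

\section{Introduction}

A network on $n$ nodes is usually recorded as an adjacency matrix together with covariates for each pair of nodes. Latent space models explain the dependence that the covariates leave behind by giving each node a position in a Euclidean space \citep{hoff2002,ma2020}. In the eigenmodel of \citet{hoff2008}, these positions contribute a symmetric low-rank matrix to the linear predictor. Its rank, the dimension of the latent space, must be learned from the data.

Several approaches to this problem have theoretical support. Cross-validation is known not to underestimate the dimension of a logistic eigenmodel \citep{wang2026}, and penalized joint likelihood is consistent in generalized latent factor models \citep{chen2022}. On the Bayesian side, \citet{hoff2007} placed a prior on the rank of a mean matrix. For sparse Gaussian factor models, \citet{rockova2016} bounded the posterior number of factors from above, and \citet{gao2015} and \citet{ohn2022} obtained rank adaptation and consistency from priors whose penalty is matched to the complexity of a factor.

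Our starting point is the work of \citet{loyal2023}, who introduced generalized linear network eigenmodels (GLNEMs) and the spike-and-slab Indian buffet process (SS-IBP) prior. Their main result, Theorem 2 in the arXiv numbering that we follow, says that the posterior dimension is at most $Cd_0$, where $d_0$ is the true dimension and $C>1$ is unspecified. \citet{lv2025} proved a bound of the same form for joint latent space models and also excluded underestimation. Their Remark 1 identifies $C=1$ as out of reach of these arguments, including those in the journal version of \citet{loyal2023}.

Two questions therefore remain. The first is whether the posterior finds the exact dimension. The second is what happens when the latent structure is strong enough to be seen. \citet{loyal2023} assume bounded eigenvalues with eigenvectors of unit length, whereas the noise has spectral norm of order $\sqrt n$ and the eigenvalues in their simulations are of order $n$. At that scale the usual comparison of a prior tail with a Kullback--Leibler lower bound on the evidence gives nothing. A dimension carries about $n$ parameters, but the SS-IBP charges only a power of $n$ for it. One must compare log marginal likelihoods, each with order $n$ nuisance parameters, to within $o(\log n)$.

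We answer both questions by bounding this comparison with a constant error per dimension. Our main theorem gives exact selection under the original hyperparameters, at an explicit rate, for the prior restricted to bounded linear predictors. It also shows that a stronger penalty gives exact selection down to the detection scale $\sqrt n$. Two further theorems sharpen the bound $Cd_0$ under its original hypotheses and show that this bound can fail for eigenvalues of intermediate size.

The proof does not approximate the overfitted marginal likelihoods, which are singular integrals. We apply Laplace's method only to the correct model and only from below. Even there the dimension is of the order of the square root of the sample size, where the correction terms need not vanish \citep{shun1995}. This lower bound depends on the data only through the score. We divide each overfitted marginal likelihood by it and take expectations, which leaves a deterministic integral. That integral is bounded by exponential tilting and Fourier inversion, the classical saddlepoint device \citep{daniels1954}, in coordinates localized at the nodes.

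Sections~\ref{sec:model} and~\ref{sec:prior} recall the model and the prior. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the supplement.

\section{Generalized Linear Network Eigenmodels}\label{sec:model}

We first set notation. A symmetric $n\times n$ matrix $h$ is identified with its entries $h_e$ on the dyads $e=(i,j)$, $i\le j$. We write $h_{i\cdot}$ for its $i$-th row, $\|h\|_F$ and $\|h\|_{op}$ for its Frobenius and spectral norms, $\|h\|_q$ for its entrywise $\ell_q$ norm, and $\circ$ for the entrywise product. Let $\bar{\mathcal V}_{d,n}=\{U\in\R^{n\times d}:U^\top U=I_d,\ U^\top\one=0\}$.

Let $X_1,\dots,X_p$ be symmetric covariate matrices and put $X\beta=\sum_j\beta_jX_j$. The linear predictor of a GLNEM is
\[
\eta=X\beta+M,\qquad M=U\Lambda U^\top,\qquad U\in\bar{\mathcal V}_{d,n},\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_d).
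\]
The edge variables $Y_e$ are independent. Each has density proportional to $\exp\{y\,\vartheta(\eta_e)\}$ with respect to a fixed non-degenerate measure, where $\vartheta$ is determined by the link function and the known dispersion. We denote the mean and variance of $Y_e$ by $\mu(\eta_e)$ and $\sigma^2(\eta_e)$, and the joint density by $p_\eta$. The dimension of the latent space is $K=\#\{h:\lambda_h\ne0\}$.

\section{The Spike-and-Slab Prior}\label{sec:prior}

The SS-IBP prior of \citet{loyal2023} draws, independently at each level,
\begin{gather*}
\nu_1\sim\mathrm{Beta}(a,\kappa+1),\qquad \nu_2,\dots,\nu_d\sim\mathrm{Beta}(a,1),\qquad \theta_h=\nu_1\cdots\nu_h,\\
\lambda_h\mid\theta_h\sim\theta_h\,\mathrm{Laplace}(b)+(1-\theta_h)\,\delta_0 .
\end{gather*}
Independently of these, $\beta\sim N(0,\sigma_\beta^2I_p)$ with $\sigma_\beta$ fixed, and $U$ is uniform on $\bar{\mathcal V}_{d,n}$, which is the law produced by their QR construction. We call this prior $\Pi^\circ$. For an arbitrary constant $B$, let $\Pi$ be $\Pi^\circ$ conditioned on $\|\eta\|_\infty\le B$. Restrictions of this kind are usual in likelihood theory for these models \citep{ma2020,wang2026}.

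The hyperparameters $a$ and $\kappa$ enter our results only through
\[
L=\log(\kappa/a).
\]
The next proposition, which refines the tail bound in Theorem 1 of \citet{loyal2023}, shows that $L$ is the price of one dimension.

\begin{proposition}[Each Dimension Costs $e^{-L}$]\label{prop:prior}
If $0<a\le1\le\kappa$, then for $0\le k\le d$,
\[
(k+2)^{-k}e^{-kL}\le\Pi^\circ(K\ge k)\le(k+1)e^{-kL}.
\]
In particular, $\Pi^\circ(K=k)\asymp e^{-kL}$ for each fixed $k\le d$ as $L\to\infty$.
\end{proposition}

\section{Theoretical Results on Dimension Selection}\label{sec:theory}

Let the network be generated with linear predictor $\eta_0=X\beta_0+M_0$, and write $p_0$ and $\E_0$ for the corresponding density and expectation. We split the latent matrix into a strong part of fixed rank $r\ge0$ and a symmetric remainder:
\[
M_0=M_*+W,\qquad M_*=U_*\Lambda_*U_*^\top,\qquad U_*\in\bar{\mathcal V}_{r,n},\qquad \Lambda_*=\diag(\lambda_{*1},\dots,\lambda_{*r}).
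\]
The case of main interest is $W=0$, in which $r$ is the true dimension $d_0$. Put $\eta_*=X\beta_0+M_*$ and
\[
\rho=\max\Big\{1,\ \max_{h\le r}\frac{n}{|\lambda_{*h}|}\Big\},\qquad \omega=\|W\|_F,
\]
with $\rho=1$ if $r=0$. Limits are taken as $n\to\infty$ with $p$ fixed, and $c,C$ are positive constants. We place two conditions on the prior.

\begin{cond}[Truncation level]\label{c1}
$\max(r,1)\le d\le\lceil n^\gamma\rceil$ for some $\gamma\in(0,1)$.
\end{cond}

\begin{cond}[Penalty and slab scale]\label{c2}
$0<a\le1\le\kappa$, $1\le b\le e^n$, $L\le n$, and $L\to\infty$.
\end{cond}

Both hold for the choice of \citet{loyal2023} when $\gamma<1$, namely
\begin{equation}\label{eq:default}
d=\lceil n^\gamma\rceil,\qquad a=1/d,\qquad\kappa=d^{1+\delta}\ \ (\delta>0),\qquad b=\sqrt{n/2},
\end{equation}
for which $L=(2+\delta)\log d$. The assumptions on the data are as follows.

\begin{assump}[Smooth family]\label{a1}
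$\vartheta$ is a $C^4$ map from $\R$ into the interior of the natural parameter space, and $\vartheta'>0$.
\end{assump}

\begin{assump}[Identifiable covariates]\label{a2}
$\max_j\|X_j\|_\infty\le C$, $\|\beta_0\|_2\le C$, and $\|X\beta+M\|_F\ge cn\|\beta\|_2$ for all $\beta$ and all symmetric $M$ of rank at most $2d$ with $M\one=0$.
\end{assump}

\begin{assump}[Bounded truth]\label{a3}
$\|U_*\|_\infty\le C/\sqrt n$ and $\max(\|\eta_0\|_\infty,\|\eta_*\|_\infty)\le B-c$.
\end{assump}

\begin{assump}[Separation from the noise level]\label{a4}
$d\rho^2+\omega^2=o(n)$.
\end{assump}

Assumption~\ref{a1} covers Gaussian edges, Bernoulli edges with the logistic, probit or complementary log-log link, and Poisson, negative binomial, gamma and compound Poisson--gamma (Tweedie) edges with the log link. Assumption~\ref{a2} is quantitative identifiability. Multiplying by $\one$ shows that it holds if the $n\times p$ matrix of node-averaged covariates has least singular value at least $c\sqrt n$. It also holds with high probability for an intercept together with independent uniform covariates on $[-1,1]$, since these have Frobenius norm of order $n$ and spectral norm of order $\sqrt n$. Nothing is assumed about the signs of the $\lambda_{*h}$ or the gaps between them.

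\begin{theorem}[The Posterior Selects the Exact Dimension]\label{thm:main}
Suppose that \ref{c1}--\ref{c2} and \ref{a1}--\ref{a4} hold and that $\rho^2+\omega^2=o(L)$. Then
\[
\Pi(K\ne r\mid Y)\le\exp\{-L+O_P(\rho^2+\omega^2)\}.
\]
Moreover, $\E_0\,\Pi(K=r,\ \|\eta-\eta_0\|_F^2\le Cn\mid Y)\to1$ for some constant $C$.
\end{theorem}

The second assertion gives a mean squared error of order $1/n$ per dyad, with no logarithmic factor. Three special cases follow directly from the first.

\begin{corollary}\label{cor}
Suppose that \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] Use \eqref{eq:default} with any $\gamma\in(0,1)$ and $\delta>0$. If $W=0$ and $\min_h|\lambda_{*h}|\gg n/\sqrt{\log n}$, then $\E_0\Pi(K=d_0\mid Y)\to1$. If $\min_h|\lambda_{*h}|\ge cn$, then $\Pi(K\ne d_0\mid Y)=O_P(d^{-2-\delta})$.
\item[(ii)] Use the same prior. If $r=0$ and $\|M_0\|_F^2=o(\log n)$, then $\E_0\Pi(K=0\mid Y)\to1$.
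\item[(iii)] Let $d\ge d_0$ be fixed and let \ref{c2} hold with $L=n$. If $W=0$ and $\min_h|\lambda_{*h}|\gg\sqrt n$, then $\E_0\Pi(K=d_0\mid Y)\to1$.
\end{enumerate}
\end{corollary}

Part (i) is the selection consistency that \citet{loyal2023} observed in simulations. Part (ii) covers the eigenvalues allowed by their theorem, which are bounded and number $d_0=o(\log d)$. In that regime the posterior satisfies $K\le Cd_0$ because it finds no latent space at all. The order $\sqrt n$ in part (iii) is the threshold below which a rank-one signal in Gaussian noise cannot be detected consistently \citep{perry2018}.

The next result keeps the original hypotheses exactly. It needs no restriction on $\eta$, and it allows $\gamma=1$ and any prior for $U$.

\begin{theorem}[A Bound That Does Not Depend on $d_0$]\label{thm:orig}
Under the prior and the assumptions of Theorem 2 of \citet{loyal2023}, the expected posterior probability that $K>p/\{\gamma(2+\delta)\}$ tends to zero.
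\end{theorem}

One might hope that $K\le Cd_0$ holds whatever the size of the eigenvalues. Our last result shows that it does not, so the requirement $\rho^2+\omega^2=o(L)$ cannot be dropped from Theorem~\ref{thm:main}.

\begin{theorem}[An Intermediate Eigenvalue Can Inflate the Dimension]\label{thm:neg}
Let $n$ be even and let $s\in\{-1,1\}^n$ satisfy $s^\top\one=0$. Consider the Poisson GLNEM with log link, the single covariate $x_{ij}=1\{s_i=s_j\}$, and
\[
\beta_0=\omega/n,\qquad M_0=-\omega ss^\top/n,\qquad \log n\ll\omega\ll\sqrt n,
\]
so that $d_0=1$. Under \eqref{eq:default} with $\gamma\in(0,1)$, we have $\liminf_n\E_0\Pi(K>k\mid Y)>0$ for every fixed $k$.
\end{theorem}

The cause is the nonlinearity of the link. Spurious dimensions that are individually undetectable act as noise in the linear predictor. This noise raises the edge means and so imitates part of a true signal that is too weak to be fitted directly.

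\section{Discussion}\label{sec:disc}

We have shown that the SS-IBP posterior recovers the dimension of a GLNEM although its penalty is far smaller than the number of parameters in a dimension. For eigenvalues of order $n$, any penalty that tends to infinity suffices. The proof uses the Indian buffet construction only through Proposition~\ref{prop:prior}, so it applies to every prior on $K$ that obeys those bounds.

Several limitations remain. Theorem~\ref{thm:main} treats a fixed number of strong eigenvalues, a known dispersion, and a bounded linear predictor, so it does not cover sparse networks. We have not shown that the conditioning on $\|\eta\|_\infty\le B$ can be removed from the prior. Finally, under \eqref{eq:default} the theorem leaves out eigenvalues between $\sqrt{\log n}$ and $n/\sqrt{\log n}$. Theorem~\ref{thm:neg} shows failure on part of this range, and the exact boundaries are open.

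\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Main Results}

Section~\ref{s:prop} proves Proposition~\ref{prop:prior}, Section~\ref{s:main} proves Theorem~\ref{thm:main}, and Section~\ref{s:other} proves Theorems~\ref{thm:orig} and~\ref{thm:neg}. Two auxiliary lemmas are in Section~\ref{s:aux}.

We write $\ls$ for inequality up to a constant, for all large $n$. The symbol $c_e$ denotes a bounded deterministic array, which may differ at each occurrence but does not depend on the data or on any variable of integration. We use the following standard facts.
\begin{enumerate}
\item[(F1)] For a standard Gaussian vector $G$, the Poincar\'e inequality and Lipschitz concentration hold, and $\E e^{f(G)-\E f(G)}\le\E e^{\pi^2\|\nabla f(G)\|_2^2/8}$ for Lipschitz $f$ \citep{pisier1986}.
\item[(F2)] If $O$ is uniform on $SO(m)$ and $f$ is $\ell$-Lipschitz in Frobenius norm, then $\log\E e^{f(O)}\le\E f(O)+C\ell^2/m$ \citep[Chapter 5]{meckes2019}.
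\item[(F3)] A symmetric $n\times n$ matrix with independent centered entries of bounded fourth moment has expected spectral norm $O(\sqrt n)$ \citep{latala2005}.
\item[(F4)] The $n\times n$ matrices of rank at most $k$ and unit Frobenius norm have an $\epsilon$-net of size $(9/\epsilon)^{(2n+1)k}$ \citep[Lemma 3.1]{candes2011}.
\item[(F5)] Let $H^2(\eta,\eta')$ be the sum over dyads of the squared Hellinger distances. For each $\eta_1$ there is a test of $\eta_0$ against $\{\eta:H(\eta,\eta_1)\le H(\eta_0,\eta_1)/18\}$ with both errors at most $e^{-cH^2(\eta_0,\eta_1)}$ \citep[Lemma 2]{ghosal2007}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:prior}}\label{s:prop}

The case $k=0$ is trivial. For $k\ge1$, a union bound gives $\Pi^\circ(K\ge k)\le\sum_{h_1<\dots<h_k}\E\prod_j\theta_{h_j}$. We have $\E\nu_\ell^m=a/(a+m)$ for $\ell\ge2$, and
\[
\E\nu_1^k=\prod_{j=0}^{k-1}\frac{a+j}{a+\kappa+1+j}\le\frac{a\,k!}{\kappa^k}.
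\]
Summing geometric series over $h_1-1\ge0$ and $h_j-h_{j-1}\ge1$ bounds the sum by
\[
\frac{a\,k!}{\kappa^k}\cdot\frac{a+k}{k}\prod_{m=1}^{k-1}\frac am=(a+k)e^{-kL}.
\]
For the lower bound, the probability that $\lambda_1,\dots,\lambda_k$ are all non-zero is $a^k/\prod_{j<k}(a+\kappa+1+j)$, and each factor in the denominator is at most $(k+2)\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:main}

Here and in Section~\ref{s:aux}, $U$ stands for $U_*$. All lemmas assume \ref{c1}--\ref{c2} and \ref{a1}--\ref{a4}, but not $\rho^2+\omega^2=o(L)$. The posterior probability of a set $\mathcal S$ is proportional to
\[
m(\mathcal S)=\int_{\mathcal S}1\{\|\eta\|_\infty\le B\}\,\frac{p_\eta(Y)}{p_0(Y)}\,d\Pi^\circ .
\]

\paragraph{The tangent space.}
Let $w_e=\mu'(\eta_{0e})^2/\sigma^2(\eta_{0e})\asymp1$ be the Fisher information of a dyad. Define $\ip h{h'}=\sum_ew_eh_eh'_e$ and $|h|^2=\ip hh\asymp\|h\|_F^2$. Let $T$ be the space of matrices
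\[
x=X\alpha+UAU^\top+VU^\top+UV^\top,\qquad \alpha\in\R^p,\quad A=A^\top\in\R^{r\times r},\quad V\in\R^{n\times r},\quad V^\top[\one,U]=0 .
\]
By \ref{a2}, $(\alpha,A,V)$ is a linear function of $x$, and $|x|\asymp n\|\alpha\|_2+\|A\|_F+\|V\|_F$. Let $D=\dim T\ls n$ and let $P$ be the orthogonal projection onto $T$. Lebesgue and Gaussian measures on $T$ refer to the norm $|\cdot|$. Lemma~\ref{lem:frame} provides a frame $(t_l)$ for $T$ that is localized at the nodes, and shows that the diagonal entries of $P$ satisfy $P_{ee}\ls1/n$. Put
\[
\varepsilon_e=\frac{Y_e-\mu(\eta_{0e})}{\mu'(\eta_{0e})},\qquad S=P\varepsilon,\qquad \Phi_e(t)=\frac{\mu(\eta_{0e}+t)-\mu(\eta_{0e})}{\mu'(\eta_{0e})}.
\]
Under $\eta_0$, the variable $\varepsilon_e$ is centered with variance $1/w_e$ and bounded moments of every order. Under $\eta_0+\Delta$, the mean of $\varepsilon$ is $\Phi(\Delta)=(\Phi_e(\Delta_e))_e$. Note that $\Phi_e(0)=0$ and $\Phi_e'(0)=1$.

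\paragraph{A chart.}
For $x\in T$ let $Z=V\Lambda_*^{-1}$ and $\Omega=ZU^\top-UZ^\top$, so that $\|\Omega\|_F\ls\rho|x|/n$. For symmetric $N$ with $N[\one,U]=0$, define $\eta(x,N)$ and $\Psi$ by
\[
\eta(x,N)=X(\beta_0+\alpha)+e^{\Omega}\{U(\Lambda_*+A)U^\top+N\}e^{-\Omega}=\eta_*+x+N+\Psi(x,N).
\]
Write $\mathrm{ad}(h)=\Omega h-h\Omega$. Since $\mathrm{ad}(M_*)=VU^\top+UV^\top$,
\begin{equation}\label{eq:series}
\Psi=\sum_{j\ge1}\mathrm{ad}^j\Big\{\frac{UAU^\top+N}{j!}+\frac{VU^\top+UV^\top}{(j+1)!}\Big\}.
\end{equation}
Let $\Psi_2$ be the term $j=1$, which is quadratic in $(x,N)$, and let $\partial$ denote the derivative in $x$. For $t=|x|+|N|\le n/\rho$, the series gives
\begin{equation}\label{eq:psi}
|\Psi|\ls\frac{\rho t^2}n,\qquad\|\partial\Psi\|_{op}\ls\frac{\rho t}n,\qquad|\Psi-\Psi_2|\ls\frac{\rho^2t^3}{n^2},\qquad\|\partial(\Psi-\Psi_2)\|_{op}\ls\frac{\rho^2t^2}{n^2}.
\end{equation}

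\paragraph{The prior in the chart.}
Given $K=k$, the non-zero eigenvalues are independent under $\Pi^\circ$ with Laplace density $f_b$, and their eigenvectors are uniform on $\bar{\mathcal V}_{k,n}$. Take $k=r$. The range of $M$ is then uniform on the Grassmannian of $r$-planes in $\one^\perp$, and $Z$ is its exponential coordinate. Let $\gamma_1\le\dots\le\gamma_r$ be the eigenvalues of $\Lambda_*+A$, and let $\varphi$ be the prior density of $\beta$. By Weyl's integration formula, the density of $x$ on $\{|x|\le cn/\rho\}$ is
\[
\varpi(x)=\varpi_0\,\varphi(\beta_0+\alpha)\,J(x)\,\frac{\prod_hf_b(\gamma_h)}{\prod_{h<h'}|\gamma_h-\gamma_{h'}|},
\]
where $\varpi_0$ does not depend on $x$ and $J$ is the Jacobian of the exponential map. The latter is a product of $r(n-1-r)$ factors $\sin(t)/t$ with $|t|\ls\|\Omega\|_F$, so $e^{-C\rho^2|x|^2/n}\le J\le1$. Set
\[
\varpi_*=\varpi_0\,\varphi(\beta_0)\frac{\prod_hf_b(\lambda_{*h})}{\prod_{h<h'}(1+|\lambda_{*h}-\lambda_{*h'}|)},\qquad \mathcal I=(2\pi)^{D/2}\varpi_* .
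\]
The function $\log f_b$ is 1-Lipschitz, and $A$ moves each ordered eigenvalue by at most $\|A\|_F$. Hence
\begin{align}
\varpi(x)&\ge\varpi_*\exp\{-C(1+\|A\|_F+\rho^2|x|^2/n)\},\label{eq:plow}\\
\varpi(x)&\le\varpi_*\exp\{C(1+\|A\|_F)\}\qquad\text{if }\gamma_{h+1}-\gamma_h\ge1\text{ for all }h.\label{eq:pup}
\end{align}
The Grassmannian has volume $e^{O(n)}n^{-nr/2}$, and the map $x\mapsto(\alpha,A,Z)$ has Jacobian $e^{O(n)}\prod_h|\lambda_{*h}|^{-(n-1-r)}$. Also $f_b(\lambda_{*h})\ge e^{-Cn}$, because $|\lambda_{*h}|\ls n$. Therefore
\begin{equation}\label{eq:vol}
\mathcal I\ge e^{-Cn}\prod_h\big(\sqrt n/|\lambda_{*h}|\big)^n .
\end{equation}

The theorem rests on three lemmas. The first bounds the evidence from below.

\begin{lemma}\label{lem:low}
$m(K=r)\ge\Pi^\circ(K=r)\,\mathcal I\,\exp\{|S|^2/2-O_P(\rho^2+\omega^2)\}$.
\end{lemma}

\begin{proof}
Let $z$ be standard Gaussian on $T$ and independent of $Y$. In this proof $O_P$ refers to the joint law of $(Y,z)$. Put $x=S+z$, $\Psi=\Psi(x,0)$, $\zeta=\Psi-W$, and $\Delta=\eta(x,0)-\eta_0=x+\zeta$.

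By the Marcinkiewicz--Zygmund inequality, each linear functional of $x$ has $L^q$ norm at most $C_q$ times its norm. Thus $\sqrt n\,x_e$, $n\alpha$, $A$ and the rows $V_{i\cdot}$ have bounded moments, and $|x|=O_P(\sqrt n)$. By \eqref{eq:series}, $\Psi=[U,V/\sqrt n]\,\Sigma\,[U,V/\sqrt n]^\top$ for a $2r\times2r$ matrix $\Sigma$ of norm $O_P(\rho)$. So $|\Psi_{ij}|\le O_P(\rho/n)(1+\|V_{i\cdot}\|_2)(1+\|V_{j\cdot}\|_2)$ uniformly in $i,j$. For fixed $q$ it follows that
\begin{equation}\label{eq:mom}
\|x\|_q=O_P(n^{2/q-1/2}),\qquad\|\Psi\|_q=O_P(\rho n^{2/q-1}).
\end{equation}
By H\"older's inequality, these bounds persist after entrywise multiplication by $1+|\varepsilon|$. Taking $q$ large shows that, with probability tending to one, $|x|\le cn/\rho$ and $\|\eta(x,0)\|_\infty\le B$. On that event, Taylor's theorem gives
\begin{gather*}
\log(p_{\eta_0+\Delta}/p_0)=\tfrac12|S|^2-\tfrac12|z|^2+\mathcal R,\\
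\mathcal R=\ip{\varepsilon-x}\zeta-\tfrac12|\zeta|^2+\sum_e(c_e\Delta_e^3+c_e\varepsilon_e\Delta_e^2+c_e\varepsilon_e\Delta_e^3)+O\Big(\sum_e(1+|\varepsilon_e|)\Delta_e^4\Big).
\end{gather*}
It suffices to prove $\mathcal R=O_P(\rho^2+\omega^2)$. Indeed, substitute $x=S+z$ in the integral $m(K=r)$ and use \eqref{eq:plow}. If an event has joint probability at least $1-\epsilon$, then with probability at least $1-2\epsilon$ its conditional probability given $Y$ is at least $1/2$, and the lemma follows.

We use two estimates. By (F3), uniformly over $h$ of bounded rank,
\begin{equation}\label{eq:lr}
\Big|\sum_ec_e\varepsilon_eh_e\Big|\le O_P(\sqrt n)\,|h|.
\end{equation}
For deterministic $h$, computing the mean and variance of a quadratic form and using $P_{ee}\ls1/n$ gives
\begin{equation}\label{eq:qf}
\E\Big(\sum_ec_eh_e\varepsilon_ex_e\Big)^2\ls\|h\|_1^2/n^2+|h|^2/n.
\end{equation}
The matrices $x^\circ=x-X\alpha$, $\Psi$ and $\Psi_2$ have bounded rank, and so do their entrywise products. We now treat the terms of $\mathcal R$ in turn, using \eqref{eq:mom} and $\|W\|_\infty\le2B$.
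\begin{itemize}
\item The terms $\ip{\varepsilon-x}W$ and $|\zeta|^2$ and the quartic remainder are $O_P(\rho^2+\omega^2)$. By \eqref{eq:psi} and \eqref{eq:lr}, $\ip{\varepsilon-x}{\Psi-\Psi_2}=O_P(\rho^2)$.
\item We have $\sum|\Delta_e^3-x_e^3|\ls\|x\|_4^2|\zeta|+\|\zeta\|_\infty|\zeta|^2=O_P(\rho^2+\omega^2)$.
\item Write $\Delta_e^2-x_e^2=\zeta_e^2+2x_e^\circ\Psi_e+2(X\alpha)_e\Psi_e-2x_eW_e$ and sum against $c_e\varepsilon_e$. The first and third sums are $O_P(\rho^2+\omega^2)$ on taking absolute values. The second is $O_P(\sqrt n)\|x^\circ\|_4\|\Psi\|_4=O_P(\rho)$ by \eqref{eq:lr}. The fourth is $O_P(\omega)$ by \eqref{eq:qf}.
\item Write $\Delta=x'+\zeta'$ with $x'=x^\circ+\Psi$ and $\zeta'=X\alpha-W$. By \eqref{eq:lr},
\[
\Big|\sum c_e\varepsilon_e\Delta_e^3\Big|\ls O_P(\sqrt n)\|x'\|_6^3+\|x'\|_4^2\,|\varepsilon\circ\zeta'|+\sum|\varepsilon_e||\zeta'_e|^3=O_P(1+\omega^2).
\]
\end{itemize}
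What remains is the homogeneous cubic polynomial
\[
F(\varepsilon,z)=\ip{\varepsilon-x}{\Psi_2(x,0)}+\sum_e(c_ex_e^3+c_e\varepsilon_ex_e^2).
\]
First replace $\varepsilon$ by a Gaussian array with the same variances. Since $\partial\Psi_2$ takes values of bounded rank, the gradient of $F$ has norm at most a constant times
\[
|\Psi_2|+\|x\|_4^2+\big(\|(c_e\varepsilon_e)_e\|_{op}+|x|\big)\rho|x|/n+|P(c_e\varepsilon_ex_e)_e|.
\]
The first three terms have second moment $O(\rho^2)$. The square of the last is $\sum_l(\sum_ec_et_{l,e}\varepsilon_ex_e)^2$. Its mean is $O(1)$ by \eqref{eq:qf}, because there are $O(n)$ frame elements, each with $\|t_l\|_1\ls\sqrt n$ and $|t_l|\le1$. As $F$ is odd, the Poincar\'e inequality gives $\E F^2\ls\rho^2$ in the Gaussian case.

Now standardize the variables and expand $F$ in products of Hermite polynomials of distinct variables, of degrees $(1,1,1)$, $(2,1)$, $(3)$ and $(1)$. The Gaussian bound says that the squared coefficients sum to $O(\rho^2)$. Under the actual law, two products of the same type are uncorrelated unless they involve the same set of variables, so $\mathrm{Var}\,F\ls\rho^2$. Only the monomials $\varepsilon_e^3$ contribute to $\E F$. The coefficient of $\varepsilon_e^3$ is $F(1_e,0)$, where $1_e$ is the indicator of the dyad. It is $O(\rho/n^2)$, because $x=P1_e$ has $|x|^2\ls1/n$ and $\|x\|_\infty\ls1/n$. Hence $|\E F|\ls\rho$ and $F=O_P(\rho)$.
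\end{proof}

The second lemma localizes the posterior. It follows the testing method of \citet{ghosal2007}.

\begin{lemma}\label{lem:loc}
For a large constant $C_0$, let $\mathcal A=\{|\eta-\eta_*|^2\le C_0n(K+1)\}$. Then $\Pi(\mathcal A^c\mid Y)\le e^{-n}$ with probability tending to one, and $K\ge r$ on $\mathcal A$ for large $n$.
\end{lemma}

\begin{proof}
For $0\le k\le d$ and $t=2^j\{C_0n(k+1)\}^{1/2}$ with $j\ge0$, consider the shell
\[
\mathcal S=\{K=k,\ \|\eta\|_\infty\le B,\ t<|\eta-\eta_*|\le2t\}.
\]
On it, $|\eta-\eta_0|\ge t/2$ by \ref{a4}, and $n\|\beta-\beta_0\|_2+|M-M_*|\ls t$ by \ref{a2}. For bounded predictors, $H(\eta,\eta')\asymp|\eta-\eta'|$. So (F4) and (F5) give a test of $\eta_0$ against $\mathcal S$ with errors at most $e^{Cn(k+1)-ct^2}$ and $e^{-ct^2}$.

On $\mathcal S$, the $h$-th column of $U$ lies within $Ct/|\lambda_{*h}|$ of the range of $M$. By invariance, we may compute the prior probability of this event with the range fixed and $U$ uniform. A uniform unit vector in a space of dimension between $n-r$ and $n$ lies within distance $u$ of a given $k$-plane with probability at most $C^nu^{n-r-k}$. Applying this to the columns one after another and using \eqref{eq:vol}, we get
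\[
\Pi^\circ(\mathcal S)\le C^n\prod_h(t/|\lambda_{*h}|)^{n-r-k}\le e^{Cn(k+1)}(t/\sqrt n)^{nr}\,\mathcal I .
\]
Lemma~\ref{lem:low} and Proposition~\ref{prop:prior} give $m(K=r)\ge e^{-Cn}\mathcal I$ with probability tending to one. For large $C_0$, the probability that any test rejects tends to zero. On the intersection of these two good events, the expected posterior mass of all the shells is at most
\[
\sum_{k,j}\exp\{Cn(k+1)+nr\log(t/\sqrt n)-ct^2\}\le e^{-2n}.
\]
Markov's inequality proves the first claim. If $K<r$, then $|\eta-\eta_*|\gtrsim|M-M_*|\gtrsim n/\rho\gg\sqrt n$, which proves the second.
\end{proof}

The third lemma is the main step. It bounds each overfitted model by the same quantity $\mathcal Ie^{|S|^2/2}$ that appears in Lemma~\ref{lem:low}.

\begin{lemma}\label{lem:up}
Uniformly in $r<k\le d$,
\[
\E_0\big[e^{-|S|^2/2}\,m(\mathcal A\cap\{K=k\})\big]\le\Pi^\circ(K=k)\,\mathcal I\,e^{C(k\rho^2+\omega^2)} .
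\]
\end{lemma}

\begin{proof}
By Fubini's theorem, the left side is the $\Pi^\circ$-integral of $\E_\eta e^{-|S|^2/2}$ over $\mathcal A\cap\{K=k,\|\eta\|_\infty\le B\}$. Put $R=\sqrt{nk}$ and $\tau=\log n$. By \ref{a4} and \ref{c1}, $\rho R/n\to0$ and $k\tau^j/n\to0$ for each fixed $j$, uniformly in $k$.

\medskip\noindent{\it Step 1: Passing to the chart.}
On the domain of integration, $|M-M_*|\ls R$. Let $M_1$ be the part of $M$ formed by the $r$ eigenvalues largest in modulus. It is a best rank $r$ approximation, so $|M-M_1|+|M_1-M_*|\ls R$. Write its range as the range of $e^\Omega U$, where $Z=O_1\Theta O_2^\top$ is a singular value decomposition and $\Theta$ contains the principal angles. Then
\[
\|V\|_F=\|\Theta O_2^\top\Lambda_*\|_F\le\tfrac\pi2\|\sin(\Theta)O_2^\top\Lambda_*\|_F\le\tfrac\pi2\|M_*-M_1\|_F\ls R,
\]
and $\|A\|_F=\|M_1-e^\Omega M_*e^{-\Omega}\|_F\ls R$. Hence $\eta=\eta(x,N)$ with $|x|+|N|\ls R$.

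At the cost of a factor $k^r\le e^{Ck}$, fix which of the $k$ components form $M_1$. Then $x$ has density $\varpi$, and $N$ is independent of $x$ with a law invariant under rotations of $[\one,U]^\perp$. We condition on the spectrum of $N$, which satisfies $|N|\ls R$ and $|\tr N|\ls\sqrt kR$, and write $\E_N$ for the average over rotations.

To handle close eigenvalues, replace $\gamma_h$ by $\gamma_h+h$, keeping $\alpha$, $V$ and the eigenvectors of $\Lambda_*+A$. This map is injective. It sends the prior to at most $e^{r^2}$ times its restriction to the set where \eqref{eq:pup} applies. In terms of the new point $x$, the old predictor is $\eta(x,N)+\tilde E$, where $\tilde E=e^\Omega UEU^\top e^{-\Omega}$ for a symmetric $E=E(x)$ with $\|E\|_{op}\le r$. Put $\Delta=x+N+\Psi-W$. It now suffices to show that
\begin{equation}\label{eq:goal}
\E_N\int e^{C\|A\|_F}\,\E_{\eta_0+\Delta+\tilde E}\,e^{-|S|^2/2}\,dx\le(2\pi)^{D/2}e^{C'(k\rho^2+\omega^2)},
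\end{equation}
where the integral is over a set on which $|x|\le CR$ and $\|\eta_0+\Delta+\tilde E\|_\infty\le B$. There $|\Psi|\ls k\rho\ls R$, $|\Delta|\ls R$ and $\|\Delta\|_\infty\le2B+r$. We modify $\Phi_e$ outside $[-2B-r,2B+r]$ so that $\Phi_e'\asymp1$ and $\Phi_e'',\Phi_e'''$ are bounded on $\R$.

\medskip\noindent{\it Step 2: Changing variables to the mean of the score.}
Fix $N$ and let $y=P\Phi(\Delta)\in T$. Its derivative in $x$ is the operator $\mathcal J=P\diag(\Phi'(\Delta))(I+\partial\Psi)$ on $T$. Since $\|\partial\Psi\|_{op}\to0$, the symmetric part of $\mathcal J$ is at least $cI$ on the ball $|x|\le CR$. Therefore $x\mapsto y$ is injective. The determinant of $\mathcal J$ is at least that of its symmetric part, so
\[
\log\det\mathcal J\ge\tr(\mathcal J-I)-C\|\mathcal J-I\|_{HS}^2,
\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. We have
\[
\|P\diag(\Phi'(\Delta)-1)\|_{HS}^2=\sum_eP_{ee}\{\Phi'_e(\Delta_e)-1\}^2\ls k,
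\]
and \eqref{eq:psi} gives $\|\partial\Psi\|_{HS}^2+|\tr P\partial(\Psi-\Psi_2)|\ls k\rho^2$. Hence
\begin{equation}\label{eq:jac}
\log\det\mathcal J\ge\sum_eP_{ee}\Phi_e''(0)\Delta_e+\tr(P\partial\Psi_2)-Ck\rho^2 .
\end{equation}
The trace is linear in $(x,N)$, say $\tr(P\partial\Psi_2)=\ip gx+\ip{g'}N$ with $g\in T$. Here $|g'|\ls D\rho/n\ls\rho$. We claim that $\|g\|_\infty\ls\rho/n$. Explicitly,
\[
\Psi_2(x,0)=ZAU^\top+UAZ^\top+\tfrac12(ZV^\top+VZ^\top)-\tfrac12U(Z^\top V+V^\top Z)U^\top .
\]
In the notation of Lemma~\ref{lem:frame}, the bounds \eqref{eq:frame} give $\|\partial\Psi_2(t_{l'},0)\,t_l\|_1\ls\rho\,\chi_{i(l)i(l')}$ and $\|t_l\|_\infty\ls n^{-1/2}$. Thus
\[
|\ip g{t_{l'}}|=\Big|\sum_l\ip{t_l}{\partial\Psi_2(t_{l'},0)\,t_l}\Big|\ls\rho/\sqrt n,
\]
and the claim follows from $g=\sum_{l'}\ip g{t_{l'}}t_{l'}$. In the same way, each entry of $A$ has the form $\ip gx$ with $\|g\|_\infty\ls1/n$. For every $g$ with $\|g\|_\infty\ls\rho/n$ we have $|g|\ls\rho$, so
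\begin{equation}\label{eq:flat}
\ip gx=\ip g\Delta-\ip gN+O(k\rho^2+\omega^2).
\end{equation}

\medskip\noindent{\it Step 3: Choosing the tilt.}
Let $D'=n(r+p)$. The map $v\mapsto\sum_lv_lt_l$ from $\R^{D'}$ onto $T$ is an isometry on the orthogonal complement of its kernel. Let $v^\perp$ be the component of $v$ in the kernel. We may then write $y=\sum_lv_lt_l$ and replace $dy$ by $(4\pi)^{-(D'-D)/2}e^{-\|v^\perp\|_2^2/4}dv$. Let $\bar v$ be $v$ with each coordinate clipped to $[-\tau,\tau]$, and put
\[
\xi=\tfrac12\sum_l\bar v_lt_l,\qquad\zeta=\|v-\bar v\|_1,\qquad q_i=1+\sum_l\chi_{i\,i(l)}\bar v_l^2,\qquad Q=\frac1n\sum_iq_i^2 .
\]
Using $-\frac14\|v^\perp\|_2^2\le-\frac12\bar v^\perp\cdot v^\perp+\frac14\|\bar v^\perp\|_2^2$, we obtain
\begin{equation}\label{eq:huber}
-\ip\xi y+|\xi|^2-\tfrac14\|v^\perp\|_2^2\le-\tfrac12\bar v\cdot v+\tfrac14\|\bar v\|_2^2=-\tfrac14\|\bar v\|_2^2-\tfrac12\tau\zeta .
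\end{equation}
From \eqref{eq:frame} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:q}
\xi_{ij}^2+\frac1n\ls\frac{q_i+q_j}n,\qquad\frac1n\sum_jq_j\ls q_i\ls\tau^2,\qquad\|\xi\|_4^4\ls Q\ls1+\frac1n\sum_l\bar v_l^4 .
\end{equation}
In particular $\|\xi\|_\infty\to0$, so Lemma~\ref{lem:tilt} applies to $\Delta+\tilde E$ with this $\xi$.

We next remove $\tilde E$ from the resulting bound. Since $|\tilde E-UEU^\top|\ls\rho R/n$ and $\|UEU^\top\|_\infty\ls1/n$,
\[
|\Phi(\Delta+\tilde E)-\Phi(\Delta)-UEU^\top|\ls\rho R/n .
\]
As $|\xi|^2\ls nQ$, this gives $\ip\xi{\Phi(\Delta+\tilde E)}=\ip\xi y+\ip\xi{UEU^\top}+O(k\rho^2+Q)$. Because $|\tilde E|\ls1$, dropping $\tilde E$ from the other terms of Lemma~\ref{lem:tilt} costs $O(Q)$ and a change of the constant $C$.

The quantities $C\|A\|_F$ and $|\ip\xi{UEU^\top}|$ are each at most a maximum of boundedly many fixed linear functionals. For the first, these are of the form \eqref{eq:flat}. For the second, they are functionals of $\bar v$ with bounded norm. We bound the exponential of a maximum by a sum and treat one term of the sum.

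Combining these observations with \eqref{eq:jac}--\eqref{eq:q}, the integrand of \eqref{eq:goal} with respect to $dv$ is at most
\begin{equation}\label{eq:master}
2^{-D/2}(4\pi)^{-(D'-D)/2}\exp\{-\tfrac14\|\bar v\|_2^2-\tfrac12\tau\zeta+\mathcal E\},
\end{equation}
where
\[
\mathcal E=f_1(\bar v)+\ip h\Delta+\ip{g_1}N+C\mathcal D+C(k\rho^2+\omega^2+Q),\qquad\mathcal D=\frac1n\sum_iq_i\|\Delta_{i\cdot}\|_2^2 .
\]
Here $f_1$ is a fixed odd polynomial with $\|\nabla f_1\|_2^2\ls Q$, the matrix $g_1$ is fixed with $|g_1|\ls\rho$, and $h_e=c_e\xi_e^2+c_e\rho/n$.

\medskip\noindent{\it Step 4: Bounding $\mathcal E$ in terms of $v$ and $N$.}
Since $x\in T$,
\[
\ip h\Delta=\ip hy+\ip{Ph}{\Delta-\Phi(\Delta)}+\ip{h-Ph}{N+\Psi-W}.
\]
By \eqref{eq:q}, $\|h_{i\cdot}\|_1\ls q_i+\rho$ and $|h|^2\ls Q+\rho^2$. Thus $|\ip h{t_l}|\ls(\tau^2+\rho)/\sqrt n\ls1$, and the first term is at most $2\ip h\xi+C\zeta$. The function $2\ip h\xi$ is an odd polynomial in $\bar v$ with squared gradient $O(Q+\rho^2)$. By \eqref{eq:proj}, $|(Ph)_{ij}|\ls(q_i+q_j+\rho)/n$. As $|\Delta_e-\Phi_e(\Delta_e)|\ls\Delta_e^2$, the second term is $O(\mathcal D+k\rho)$. The third term is $\ip{h-Ph}N+O\{k(Q+\rho^2)+\omega^2\}$.

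To bound $\mathcal D$, write $\Phi(\Delta)=\varsigma\circ\Delta$ with $\varsigma_e\asymp1$. The equation $P(\varsigma\circ\Delta-y)=0$ says that $x$ is the projection of $(y_e/\varsigma_e)_e-N-\Psi+W$ onto $T$ for the weights $w_e\varsigma_e$. The row bound in \eqref{eq:proj}, applied with these weights, gives
\[
\|\Delta_{i\cdot}\|_2^2\ls\|y_{i\cdot}\|_2^2+\|N_{i\cdot}\|_2^2+\|(\Psi-W)_{i\cdot}\|_2^2+k .
\]
We have $\|\xi_{i\cdot}\|_2^2\ls q_i$. Also $|y-2\xi|\le\zeta$ and $|y-2\xi|\ls\tau R$, so $|y-2\xi|^2\ls\tau R\zeta$. Consequently
\begin{align*}
\mathcal D&\ls kQ+\frac{\tau^3R}n\zeta+\frac{\tau^2}n(k^2\rho^2+\omega^2)+\frac1n\tr\{\diag(q)N^2\}\\
&\ls k(Q+\rho^2)+\omega^2+\zeta+\frac1n\tr\{\diag(q)N^2\}.
\end{align*}
Altogether,
\begin{equation}\label{eq:err}
\mathcal E\le f_2(\bar v)+\ip{g_2(\bar v)}N+\frac Cn\tr\{\diag(q)N^2\}+C\{k(Q+\rho^2)+\omega^2+\zeta\},
\end{equation}
where $f_2$ is an odd polynomial, $\|\nabla f_2\|_2^2+|g_2|^2\ls Q+\rho^2$, and neither $f_2$ nor $g_2$ depends on $N$. We insert \eqref{eq:err} into \eqref{eq:master}, extend the integral to all $v\in\R^{D'}$, and average over $N$ first.

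\medskip\noindent{\it Step 5: Integrating.}
Fix $v$ and view $N$ as a function of a uniform rotation. The term $\ip{g_2}N$ has mean $O(|g_2||\tr N|/\sqrt n)=O(k|g_2|)$ and Lipschitz constant $O(R|g_2|)$. The trace term in \eqref{eq:err} has mean $O(kQ)$ and Lipschitz constant $O(\tau^2k)$. By (F2), the exponential of their sum has expectation at most $e^{Ck(Q+\rho^2)}$.

For large $n$ we have $\tau/2-C\ge\tau/4$. It remains to integrate $e^{f_2(\bar v)+CkQ}$ against the product measure $\exp\{-\frac14\|\bar v\|_2^2-\frac14\tau\zeta\}\,dv$. Each factor of this measure has mass $z_\tau$ with
\[
\sqrt{4\pi}\le z_\tau\le\sqrt{4\pi}+8\tau^{-1}e^{-\tau^2/4},
\]
so the total mass is $O((4\pi)^{D'/2})$. After normalization the $\bar v_l$ are independent, with density $e^{-t^2/4}/z_\tau$ on $(-\tau,\tau)$ and atoms $4e^{-\tau^2/4}/(\tau z_\tau)$ at $\pm\tau$. Since $k\tau^4\le n$, we have $\E e^{Ck\bar v_l^4/n}\le1+C'k/n$. By \eqref{eq:q}, $\E e^{CkQ}\le e^{C''k}$.

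Write $\bar v_l=\psi(G_l)$, where $G_l\sim N(0,2)$ and $\psi$ is odd and non-decreasing. Suppose $0<\psi(u)<\tau$. Then $\psi(u)\ge u$, because $z_\tau\ge\sqrt{4\pi}$. Equating tail probabilities and using Mills' ratio gives $e^{-u^2/4}/(1+u)\ls e^{-\psi(u)^2/4}/(1+\psi(u))$. Hence $\psi'(u)\asymp e^{\{\psi(u)^2-u^2\}/4}\ls1$, and $\psi$ has a bounded Lipschitz constant. As $f_2$ is odd, (F1) gives
\[
\E e^{2f_2(\bar v)}\le\E e^{C(Q+\rho^2)}\le e^{C'\rho^2}.
\]
By the Cauchy--Schwarz inequality, $\E e^{f_2+CkQ}\le e^{C'k\rho^2}$. The normalizing factors multiply to $2^{-D/2}(4\pi)^{D/2}=(2\pi)^{D/2}$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:low},
\[
\Pi(\mathcal A\cap\{K>r\}\mid Y)\le e^{O_P(\rho^2+\omega^2)}\sum_{k>r}\frac{e^{-|S|^2/2}\,m(\mathcal A\cap\{K=k\})}{\Pi^\circ(K=r)\,\mathcal I}.
\]
By Lemma~\ref{lem:up}, Proposition~\ref{prop:prior} and $\rho^2=o(L)$, the sum has expectation at most
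\[
C\sum_{k>r}(k+1)e^{-(k-r)L+C(k\rho^2+\omega^2)}\le e^{-L+C'(\rho^2+\omega^2)}.
\]
Markov's inequality, Lemma~\ref{lem:loc} and $e^{-n}\le e^{-L}$ give the first assertion. The second follows because $\|\eta-\eta_0\|_F^2\ls n+\omega^2\ls n$ on $\mathcal A\cap\{K=r\}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:orig} and~\ref{thm:neg}}\label{s:other}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
We follow the scheme of \citet{loyal2023}, but bound the evidence using the model of dimension zero. Their assumptions give $\|M_0\|_F^2\ls d_0=o(\log n)$. The set $\{K=0,\ \|\beta-\beta_0\|_2\le1/n\}$ has prior mass at least $cn^{-p}$ by Proposition~\ref{prop:prior}. On this set $\|\eta-\eta_0\|_F^2=o(\log n)$, so their Assumptions A8--A9 make both the mean and the variance of $\log(p_\eta/p_0)$ uniformly $o(\log n)$. By Jensen's and Chebyshev's inequalities, the prior integral of $p_\eta/p_0$ is at least $n^{-p-o_P(1)}$. Its restriction to $\{K\ge k\}$ has expectation at most $(k+1)n^{-\gamma(2+\delta)k}$, again by Proposition~\ref{prop:prior}. Take $k$ to be the least integer greater than $p/\{\gamma(2+\delta)\}$.
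\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Assumptions \ref{a1}--\ref{a4} hold with $r=0$ and $W=M_0$, so Lemma~\ref{lem:loc} applies. Let $\sum'$ denote the sum over dyads with $s_i\ne s_j$. The predictor $\eta_0$ equals $\omega/n$ on these dyads and zero elsewhere. Let $\bar p$ be the density of independent Poisson(1) edges, and put $\alpha=e^{\omega/n}-1$. Direct calculation gives
\begin{equation}\label{eq:pois}
\frac{p_\eta}{\bar p}=\frac{p_{\eta_0+\eta}}{p_0}\exp\Big\{\alpha{\sum}'(e^{M_e}-1)\Big\},\qquad{\sum}'M_e=-\tfrac14s^\top Ms .
\end{equation}
In this proof, $U$ denotes the matrix of eigenvectors $u_h$ with non-zero eigenvalues.

First consider $\mathcal A\cap\{K\le k,\ \|\eta\|_\infty\le B\}$. There $\|M\|_F^2\le Cn(k+1)$, so the exponent in \eqref{eq:pois} is at most $C(k+1)\omega+o(1)\|U^\top s\|_2^2$. Given $K\ge1$, the variable $\|U^\top s\|_2^2/n$ has the $\mathrm{Beta}(K/2,(n-1-K)/2)$ law, so the second term has a bounded exponential moment. Since $\E_0(p_{\eta_0+\eta}/p_0)=1$, the $\Pi^\circ$-integral of $p_\eta/\bar p$ over this set is $O_P(e^{C(k+1)\omega})$.

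Next fix a small absolute constant $t>0$ and a large integer $k'$. Let $\mathcal G$ be the set where $K=k'$, $|\beta|\le n^{-2}$, all non-zero eigenvalues lie in $[t\sqrt n,2t\sqrt n]$, and
\[
\|U\|_\infty\le\frac{\log n}{\sqrt n},\qquad\|U\|_4^4\le\frac{4k'}n,\qquad\|U^\top s\|_2\le\log n,\qquad\|U^\top\diag(s)U\|_F\le\frac12 .
\]
The conditions on $U$ have probability tending to one, so $\Pi^\circ(\mathcal G)\ge n^{-C(k')}$. On $\mathcal G$ we have $\|\eta\|_\infty\to0$, $s^\top Ms=o(n)$, and
\[
{\sum}'M_e^2=\tfrac14\big[\|M\|_F^2-\tr\{(M\diag(s))^2\}\big]\ge\tfrac14(k'-1)t^2n .
\]
Hence the exponent in \eqref{eq:pois} is at least $(k'-1)t^2\omega/16$ on $\mathcal G$.

Let $\mathcal Z$ be the average of $p_{\eta_0+\eta}/p_0$ under $\Pi^\circ(\cdot\mid\mathcal G)$. Then $\E_0\mathcal Z=1$, and $\E_0\mathcal Z^2$ is the average over independent $\eta,\eta'$ of $\exp\{\sum_ee^{\eta_{0e}}(e^{\eta_e}-1)(e^{\eta'_e}-1)\}$. On $\mathcal G$, both $\|M\|_4^4$ and $\sum_iM_{ii}^2$ are at most $C(k')$. The last exponent is therefore at most
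\[
\frac12\sum_{i,j}\Big(1+\frac\alpha2-\frac\alpha2s_is_j\Big)\Big(M_{ij}M'_{ij}+\tfrac12M_{ij}^2M'_{ij}+\tfrac12M_{ij}M_{ij}'^2\Big)+C(k').
\]
Let $P_U$ be the projection onto the span of the vectors $u_h$ and $u_h\circ u_{h'}$ and their entrywise products with $s$. Expand $M$ and $M'$ in eigenvectors. The terms with $MM'$ total at most $Ct^2n\|P_UU'\|_F^2$, where $C$ is absolute. Since $\|u_h\circ u_{h'}\|_2^2\le4k'/n$, the cubic terms total at most $C(k')\sqrt n\,(\|P_UU'\|_F^2+\|P_{U'}U\|_F^2)$. For uniform $U'$, the function $\|P_UU'\|_F$ is 1-Lipschitz with mean at most $C(k')/\sqrt n$. So (F2) and the Cauchy--Schwarz inequality give $\E_0\mathcal Z^2\le C(k')$, provided $t$ is below an absolute constant.

By the Paley--Zygmund inequality, $\mathcal Z\ge1/2$ with probability bounded away from zero. On that event, the integral of $p_\eta/\bar p$ over $\mathcal G$ is at least $\frac12n^{-C(k')}e^{(k'-1)t^2\omega/16}$. Choose $k'$ with $(k'-1)t^2/16>C(k+1)+1$. As $\omega\gg\log n$, Lemma~\ref{lem:loc} and the first part of the proof show that $\Pi(K\le k\mid Y)\,1\{\mathcal Z\ge1/2\}\to0$ in probability.
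\end{proof}

\subsection{Auxiliary Lemmas}\label{s:aux}

\begin{lemma}\label{lem:frame}
Let $\chi_{ij}=1\{i=j\}+1/n$. There are matrices $t_l\in T$, $1\le l\le n(r+p)$, each attached to a node $i(l)$ and $r+p$ to each node, such that $Ph=\sum_l\ip{t_l}ht_l$ for all $h$. With $i=i(l)$, they satisfy
\begin{equation}\label{eq:frame}
|(t_l)_{jk}|\ls\frac{\chi_{ij}+\chi_{ik}}{\sqrt n},\qquad\|V(t_l)_{j\cdot}\|_2\ls\chi_{ij},\qquad\|A(t_l)\|_F\ls\frac1{\sqrt n}.
\end{equation}
Consequently all entries of $P$ are $O(1/n)$, and
\begin{equation}\label{eq:proj}
|(Ph)_{jk}|\ls\frac{\|h_{j\cdot}\|_1+\|h_{k\cdot}\|_1}n+\frac{\|h\|_1}{n^2},\qquad\|(Ph)_{j\cdot}\|_2\ls\|h_{j\cdot}\|_2+\frac{|h|}{\sqrt n}.
\end{equation}
The same holds, with uniform constants, for any weights $w_e$ in a fixed compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
For $F\in\R^{n\times r}$ and $G\in\R^{n\times p}$, let $\tilde F=F-\one\one^\top F/n$ and
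\[
\mathcal H(F,G)=\tilde FU^\top+U\tilde F^\top+n^{-3/2}X(G^\top\one).
\]
Attach the coordinates in row $i$ of $(F,G)$ to node $i$. The map $\mathcal H$ is onto $T$, and by \ref{a2} and \ref{a3} the images of the coordinate vectors satisfy \eqref{eq:frame}. Its kernel consists of the pairs with $G^\top\one=0$ and $\tilde F=UF_0$ for an antisymmetric $F_0$. On the orthogonal complement of the kernel, $\one^\top F=0$, $U^\top F$ is symmetric, and $G$ has equal rows. There $|\mathcal H(F,G)|\asymp\|(F,G)\|_F$.

Let $\Gamma$ be $\mathcal H^*\mathcal H$ plus the projection onto the kernel. Its spectrum lies in $[c,C]$. Its $(i,i')$ block is $O(\chi_{ii'})$, by the description of the kernel and because $\sum_j\chi_{ij}\chi_{i'j}\ls\chi_{ii'}$. Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is the block diagonal part, and let $R_u=(u+\Gamma_0)^{-1}$ for $u\ge0$. Then
\[
(u+\Gamma)^{-1}=R_u-R_u\Gamma_1R_u+R_u\Gamma_1(u+\Gamma)^{-1}\Gamma_1R_u .
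\]
The entries of $\Gamma_1$ are $O(1/n)$ and its rows have norm $O(n^{-1/2})$. So the blocks of $(u+\Gamma)^{-1}$ are $O(\chi_{ii'}/(1+u))$, and those of $\Gamma^{-1/2}=\pi^{-1}\int_0^\infty(u+\Gamma)^{-1}u^{-1/2}du$ are $O(\chi_{ii'})$.

Let $t_l$ be the image of the $l$-th coordinate vector under $\mathcal H\Gamma^{-1/2}$. These matrices inherit \eqref{eq:frame}, and $\mathcal H\Gamma^{-1}\mathcal H^*=P$ is the frame identity. Finally, $|\ip{t_l}h|\ls n^{-1/2}(\|h_{i\cdot}\|_1+\|h\|_1/n)$. Summing against \eqref{eq:frame} gives the first bound in \eqref{eq:proj}, and the Cauchy--Schwarz inequality then gives the second.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\eta=\eta_0+\Delta$ satisfy $\|\eta\|_\infty\le B$, and let $\xi\in T$ with $\|\xi\|_\infty$ below a small constant. Then
\begin{align*}
\log\E_\eta e^{-|S|^2/2}\le{}&-\frac D2\log2-\ip\xi{\Phi(\Delta)}+|\xi|^2+\sum_e\Big(c_e\xi_e^2+\frac{c_e}n\Big)\Delta_e+\sum_e\Big(c_e\xi_e^2+\frac{c_e}n\Big)\xi_e\\
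&+C\sum_e\Big(\xi_e^2+\frac1n\Big)(\xi_e^2+\Delta_e^2)+C,
\end{align*}
where the arrays $c_e$ depend on neither $\xi$ nor $\Delta$.
\end{lemma}

\begin{proof}
Since $\xi\in T$, we have $-\frac12|S|^2=\frac12|\xi|^2-\ip\xi\varepsilon-\frac12|S-\xi|^2$. Therefore
\[
\E_\eta e^{-|S|^2/2}=e^{|\xi|^2/2}\cdot\E_\eta e^{-\ip\xi\varepsilon}\cdot\E'e^{-|S-\xi|^2/2},
\]
where $\E'$ is the product law with natural parameters $\vartheta(\eta_e)-w_e\xi_e/\mu'(\eta_{0e})$. These lie in a fixed compact subset of the interior of the natural parameter space. Expanding the cumulant function in $\xi_e$, and then its coefficients in $\Delta_e$, gives
\[
\log\E_\eta e^{-\ip\xi\varepsilon}=-\ip\xi{\Phi(\Delta)}+\tfrac12|\xi|^2+\sum_e(c_e\xi_e^2\Delta_e+c_e\xi_e^3)+O\Big(\sum_e\xi_e^2(\xi_e^2+\Delta_e^2)\Big).
\]
Similarly, $s_e=w_e\mathrm{Var}'(\varepsilon_e)$ satisfies $s_e\asymp1$ and $s_e-1=c_e\Delta_e+c_e\xi_e+O(\Delta_e^2+\xi_e^2)$. As $P_{ee}\ls1/n$, it remains to prove that
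\begin{equation}\label{eq:ball}
\log\E'e^{-|S-\xi|^2/2}\le-\frac D2\log2-\frac14\sum_eP_{ee}(s_e-1)+C\sum_eP_{ee}(s_e-1)^2+C .
\end{equation}

Let $z$ be standard Gaussian on $T$. Then
\[
\E'e^{-|S-\xi|^2/2}=\E_z\E'e^{\mathrm i\ip z{\varepsilon-\xi}}\le\E_z\prod_e\big|\E'e^{\mathrm iw_ez_e\varepsilon_e}\big|.
\]
By symmetrization, the square of the $e$-th factor is at most $\min(1,\ 1-w_es_ez_e^2+Cz_e^4)$. So this factor is at most $\exp[-\frac12w_es_e\{z_e^2-\min(C_1z_e^2,|z_e|)^2\}]$ for a constant $C_1$. Fix $\epsilon>0$ such that $(1+\epsilon)^2s_e/(1+s_e)\le1-\epsilon$ for all $e$. If the constant $C_2$ is large enough, then
\[
\phi(t)=(1+\epsilon)\int_0^{|t|}\min(1,C_2u)\,du\ge\min(C_1t^2,|t|)\qquad\text{for all }t.
\]
With $G(z)^2=\sum_ew_es_e\phi(z_e)^2$, we obtain
\[
\E'e^{-|S-\xi|^2/2}\le{\det}_T\{I+P\diag(s)P\}^{-1/2}\ \tilde\E e^{G(z)^2/2},
\]
where, under $\tilde\E$, $z$ is standard Gaussian on $T$ for the norm $\{\sum_ew_e(1+s_e)z_e^2\}^{1/2}$. In that norm $G$ is $\sqrt{1-\epsilon}$-Lipschitz. Moreover $\tilde\E G^2\ls\sum_e\tilde\E z_e^4\ls\sum_eP_{ee}^2\ls1$. Gaussian concentration gives $\tilde\E e^{G^2/2}\ls1$.

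Finally, the determinant equals $2^D\det_T\{I+\frac12P\diag(s-1)P\}$. We have $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and $\|P\diag(s-1)P\|_{HS}^2\le\sum_eP_{ee}(s_e-1)^2$. This proves \eqref{eq:ball}.
\end{proof}

\end{document}
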